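# Optimality of the Residual Bound 2h for Perturbed Monotone Variational Inequalities on Convex Bodies in Infinite-Dimensional $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a monotone operator is known through an arbitrary, possibly non-monotone, approximation with uniform error $h$, and that the right-hand side is known with error $\delta$. The methods of Liskovets and of Kinh then return a point whose residual in the exact regularized variational inequality is at most $2h+\delta$. We prove that no deterministic method can lower the factor 2 when the constraint set has an interior point and the space is an infinite-dimensional Hilbert, $L_p$ or Sobolev space, $1<p<\infty$. The method may know the perturbed operator everywhere and may perform unlimited computation. The lower bound $2h$ persists if it may return any fixed number of candidates. In finite dimensions the optimal bound on such sets is $h+\delta$. The proof combines Lipschitz retractions onto spheres at many separated scales.

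## Keywords

Variational Inequality, Regularization Method, Non-Monotone Perturbation, Optimal Recovery, Lower Bound, Lipschitz Retraction

## 1. Introduction

This paper concerns the accuracy with which one can find $z\in D$ satisfying

$$\langle Az+\alpha Uz-y_0,\,x-z\rangle\ge 0,\quad \forall x\in D. \tag{1}$$

Here $X$ is a real reflexive Banach space with strictly convex dual $X^*$, and $U$ is its dual mapping. The set $D\subset X$ is nonempty, closed and convex, and $A:D\to X^*$ is monotone and hemi-continuous. For $\alpha=0$ this is the usual monotone variational inequality, and for $\alpha>0$ it is its Browder–Tikhonov regularization. The available data $(A_h,y_\delta)$ satisfy

$$\|y_\delta-y_0\|\le\delta,\qquad \|A_hx-Ax\|\le h\,g(\|x\|),\quad\forall x\in D, \tag{2}$$

where $g$ is continuous and $0\le g(t)\le Mt+N$. Nothing else is assumed about $A_h$.

When $A_h$ is monotone and hemi-continuous, one solves (1) with the data in place of $(A,y_0)$. This approach goes back to Browder [5]; see the book of Alber and Ryazantseva [3]. For general $A_h$ that problem may have no solution. Liskovets [2] therefore used the relaxed inequality

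$$\langle A_hz+\alpha Uz-y_\delta,\,x-z\rangle\ge-\varepsilon g(\|z\|)\|x-z\|,\quad\forall x\in D, \tag{3}$$

and Kinh [1] studied

$$\langle A_hx+\alpha Ux-y_\delta,\,x-z\rangle\ge-\varepsilon g(\|x\|)\|x-z\|,\quad\forall x\in D. \tag{4}$$

Both are solvable when $\alpha>0$ and $\varepsilon\ge h$, and their solutions satisfy

$$\langle Az+\alpha Uz-y_0,\,x-z\rangle\ge-\big[(h+\varepsilon)g(\|z\|)+\delta\big]\|x-z\|,\quad\forall x\in D. \tag{5}$$

The convergence proofs of [1] rest on this estimate. It is also the source of the restriction $M(h+\varepsilon)<\alpha$ in [1, Theorem 2.2]. Since $\varepsilon\ge h$, the operator error enters (5) twice: once to make the perturbed problem solvable, and once to return to the exact operator. We ask whether another method can avoid this.

The answer depends on the dimension. For simplicity let $g\equiv1$ and $h,\alpha>0$, and suppose that $D$ has an interior point.

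- If $X$ is an infinite-dimensional Hilbert, $L_p$ or Sobolev space, $1<p<\infty$, then no deterministic method can replace $2h+\delta$ in (5) by a smaller number (Theorem 3.1). Thus (3) and (4) with $\varepsilon=h$ are exactly optimal. Even a list of $m$ points, with $m$ fixed, cannot guarantee a bound smaller than $2h$.
- If $X$ is finite-dimensional, the optimal number is $h+\delta$ (Theorem 2.1 and Corollary 3.1).

Two further results in Hilbert space delimit the lower bound. The factor 2 can be removed if one measures the distance to the solution of (1) instead of the residual (Theorem 2.2). For continuous data on $D=X$, it can also be removed, up to an arbitrarily small loss, by a finite list whose length depends on the data (Theorem 2.3).

The question belongs to optimal recovery [6] [7]. There the standard arguments leave a gap of a factor 2. Solving any problem consistent with the data gives an upper bound, and comparing two such problems gives a lower bound, which here is $h+\delta$. We know of no better earlier lower bound for this problem. Lower bounds for residuals in oracle models, such as [8] [9], come from limiting the number of evaluations of the operator. We impose no such limit.

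The closest earlier ingredient is the Lipschitz retraction of an infinite-dimensional ball onto its sphere, due to Nowak [10] and to Benyamini and Sternfeld [11]. It readily gives data whose *observed* residual is nowhere much below $h$. To bound the *exact* residual we need more: for each candidate point, a monotone operator that doubles the residual there and satisfies (2) everywhere. Constructing such operators is the main work of the paper.

Section 2 fixes the definitions and proves the upper bounds. Section 3 contains the construction and the lower bound.

## 2. Upper Bounds for Regularization Methods

We begin with the terminology and some standard facts. The objects $X,D,g$ and the numbers $\alpha,h,\delta\ge0$ are fixed and known.

**Definition 2.1** A pair $(A,y_0)$ is *compatible* with the data $(A_h,y_\delta)$ if $A$ is monotone and hemi-continuous and (2) holds. Data are *admissible* if some pair is compatible with them. A *method* is any map from admissible data to $D$. The *residual* $\operatorname{res}(z;A,y_0)$ of $z\in D$ is the least $\rho\ge0$ such that

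$$\langle Az+\alpha Uz-y_0,\,x-z\rangle\ge-\rho\|x-z\|,\quad\forall x\in D.$$

At an interior point of $D$ the residual equals $\|Az+\alpha Uz-y_0\|$.

The mapping $U$ is single-valued, monotone and norm-to-weak continuous. For $\alpha>0$ the inequality (1) has a solution, and in Hilbert space this solution is unique [3] [4].

The first lemma is the usual argument of Minty [13]; compare [1, Lemma 2.2].

**Lemma 2.1** Let $T:D\to X^*$ be hemi-continuous, let $e:D\to[0,\infty)$ be continuous, and let $z\in D$. If $\langle Tx,x-z\rangle\ge-e(x)\|x-z\|$ for all $x\in D$, then $\langle Tz,x-z\rangle\ge-e(z)\|x-z\|$ for all $x\in D$.

**Proof.** Apply the hypothesis to $z+t(x-z)$, divide by $t$, and let $t\downarrow0$. ∎

**Proposition 2.1** [1] [2] Let $\alpha>0$ and $\varepsilon=h$, and let the data be admissible. Then (3) and (4) have solutions. Every solution $z$ of either inequality satisfies

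$$\operatorname{res}(z;A,y_0)\le 2h\,g(\|z\|)+\delta$$

for every compatible pair.

**Proof.** Take a compatible $A$ and solve (1) with $y_\delta$ in place of $y_0$. By (2) this point solves (3). By (2) and the monotonicity of $A+\alpha U$ it also solves (4).

For a solution of (3) the estimate follows directly from (2). For a solution of (4), apply (2) and then Lemma 2.1 with $T=A+\alpha U-y_0$ and $e(x)=2hg(\|x\|)+\delta$. ∎

To improve this estimate we treat all compatible pairs at once. For a compatible pair $(A,y)$ and $x\in D$, put

$$G(A,y,x)=\big\{z\in D:\ \langle Ax+\alpha Uz-y,\,x-z\rangle\ge-[hg(\|z\|)+\delta]\,\|x-z\|\big\}.$$

We use the KKM lemma [14]. It states that closed subsets $C_1,\dots,C_k$ of the standard simplex in $\mathbb R^k$ have a common point, provided that each point $\lambda$ of the simplex lies in some $C_i$ with $\lambda_i>0$. Its use for a single monotone variational inequality is classical [15].

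**Lemma 2.2** The sets $G(A,y,x)$ are norm closed, and any finitely many of them have a common point.

**Proof.** Closedness follows from the continuity of $g$, the norm-to-weak continuity of $U$, and the identity $\langle Uz,z\rangle=\|z\|^2$.

Take finitely many triples $(A_i,y_i,x_i)$ and a convex combination $z=\sum_i\lambda_ix_i$. Since $\sum_i\lambda_i(x_i-z)=0$, there is an $i$ with $\lambda_i>0$ and

$$\langle A_hz+\alpha Uz-y_\delta,\,x_i-z\rangle\ge0.$$

The monotonicity of $A_i$ and (2) give

$$\langle A_ix_i+\alpha Uz-y_i,\,x_i-z\rangle\ge\langle A_iz+\alpha Uz-y_i,\,x_i-z\rangle\ge-[hg(\|z\|)+\delta]\,\|x_i-z\|.$$

Thus $z\in G(A_i,y_i,x_i)$. The KKM lemma now applies to the preimages of these sets under $\lambda\mapsto\sum_i\lambda_ix_i$. ∎

**Theorem 2.1** Suppose that bounded closed subsets of $D$ are norm compact, and that either $D$ is bounded or $\alpha>Mh$. Then for all admissible data there is $z\in D$ such that

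$$\operatorname{res}(z;A,y_0)\le h\,g(\|z\|)+\delta$$

for every compatible pair.

**Proof.** A point $z\in G(A,y,x)$ satisfies

$$\alpha\|z\|^2\le\alpha\|z\|\|x\|+\big(\|Ax-y\|+hM\|z\|+hN+\delta\big)\big(\|x\|+\|z\|\big).$$

Under either hypothesis, therefore, each set $G(A,y,x)$ is bounded and hence compact. By Lemma 2.2 all these sets have a common point $z$. Apply Lemma 2.1 with $Tx=Ax+\alpha Uz-y_0$ and the constant function $e=hg(\|z\|)+\delta$. ∎

The sets $G(A,y,x)$ need not be weakly closed, so reflexivity cannot replace norm compactness in this proof. It can do so for the distance to the solution.

**Theorem 2.2** Let $X$ be a Hilbert space, $g\equiv1$ and $\alpha>0$. Denote the solution of (1) by $x_\alpha(A,y_0)$. For all admissible data there is $z\in D$ such that

$$\|z-x_\alpha(A,y_0)\|\le\frac{h+\delta}{\alpha}$$

for every compatible pair.

**Proof.** Write $x_\alpha=x_\alpha(A,y_0)$ and let $z\in G(A,y_0,x_\alpha)$. Then

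$$\langle Ax_\alpha+\alpha x_\alpha-y_0,\,x_\alpha-z\rangle-\alpha\|x_\alpha-z\|^2\ge-(h+\delta)\|x_\alpha-z\|.$$

The first term is nonpositive by (1), so $\|z-x_\alpha\|\le(h+\delta)/\alpha$. By Lemma 2.2, the weakly compact sets

$$\{z\in D:\|z-x_\alpha(A,y_0)\|\le(h+\delta)/\alpha\}$$

have the finite intersection property. Hence they have a common point. ∎

**Remark 2.1** For $D=X\neq\{0\}$ this bound is sharp. Take zero data and a unit vector $w$. The pairs $A\equiv\pm hw$, $y_0=\mp\delta w$ are compatible and have $x_\alpha=\mp(h+\delta)w/\alpha$. In the same example, $hw/\alpha$ solves (3) and (4) with $\varepsilon=h$, and its distance from one of these two points is $(2h+\delta)/\alpha$.

**Theorem 2.3** Let $D=X$ be a Hilbert space, $g\equiv1$ and $\alpha>0$. Suppose that the data are admissible and $A_h$ is norm continuous. Then for every $\eta>0$ there is a nonempty finite set $Z\subset X$ such that

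$$\min_{z\in Z}\operatorname{res}(z;A,y_0)\le h+\delta+\eta$$

for every compatible pair.

**Proof.** Put $B=A_h+\alpha I-y_\delta$, and suppose that the claim fails. Then for each finite $Z$ there is an operator $T_Z$ such that $T_Z-\alpha I$ is monotone, $\|T_Zx-Bx\|\le h+\delta$ for all $x$, and $\|T_Zz\|>h+\delta+\eta$ on $Z$. For $z\in Z$,

$$2\langle T_Zz,Bz\rangle\ge\|T_Zz\|^2-\|T_Zz-Bz\|^2\ge\eta^2 .$$

Order the finite sets by inclusion. By Tychonoff's theorem, a subnet of $(T_Z)$ converges weakly at every point to an operator $T$. Then $T-\alpha I$ is monotone, and for all $x$

$$\|Tx-Bx\|\le h+\delta,\qquad 2\langle Tx,Bx\rangle\ge\eta^2 .$$

Let $\tilde A$ be a maximal monotone extension of $T-\alpha I$. By Minty's theorem [13], $\tilde A+\alpha I$ is onto, so it has a zero $z_0$. Thus $\langle Tx,x-z_0\rangle\ge0$ for all $x$. For $x_t=z_0-tBz_0$ with $t>0$, this gives $\langle Tx_t,Bz_0\rangle\le0$. Hence

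$$\eta^2/2\le\langle Tx_t,Bx_t\rangle\le\|Tx_t\|\,\|Bx_t-Bz_0\|\to0\quad\text{as }t\downarrow0,$$

a contradiction. ∎

## 3. Lower Bound for Arbitrary Methods

### 3.1. A Field of Unit Vectors That Convex Gradients Can Double

In this subsection $E=\ell_p$, where $1<p<\infty$ and $1/p+1/q=1$. We construct a field $b:E\to E^*$ of unit vectors with the following property. For any $m$ given points, some convex function has a derivative that is close to $2b$ at these points and stays within distance about 1 of $b$ everywhere.

**Proposition 3.1** [11] In every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.

Composing it with the radial retraction onto the ball, we obtain a map $R:\ell_p\to\ell_p$, with some Lipschitz constant $L$, such that

$$\|Rx\|=1\ \text{ for all }x,\qquad Rx=x/\|x\|\ \text{ for }\|x\|\ge1 .$$

For $w\ne0$ in a space isometric to $\ell_p$, let $Jw$ be the derivative of the norm at $w$. The map $J$ is invariant under positive scaling and uniformly continuous on the unit sphere. In an $\ell_p$-sum, the component of $Jw$ that corresponds to a component $w_j$ of $w$ is

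$$(\|w_j\|/\|w\|)^{p-1}Jw_j, \tag{6}$$

which is read as zero if $w_j=0$.

Fix an integer $m\ge1$ and numbers $\gamma\in(0,1)$ and $r>0$. Put $\theta=\gamma/(20m)$, and choose $t\in(0,1)$ such that

$$w\neq0,\ \ \|w'-w\|\le t\|w\|\quad\Longrightarrow\quad\|Jw'-Jw\|\le\theta. \tag{7}$$

Choose an integer $n$, and then $\kappa$ and $K$, so that

$$n^{-1/q}\le\theta,\qquad\kappa=\theta n^{-1/p},\qquad K=\frac{\max\{L,4m\}}{\kappa t}. \tag{8}$$

Finally, choose $r_1>0$ with $nr_1^{p-1}\le(rn^{-1/p})^{p-1}$, and put $r_j=r_1K^{-2(j-1)}$ for $1\le j\le n$.

Split the coordinates into $n$ infinite sets. Then $E=E_1\oplus_p\dots\oplus_pE_n$, where each $E_j$ is identified with $\ell_p$. Write $x=\sum_jx_j$ and define

$$u_j(x)=R(x_j/r_j)\in E_j,\qquad b_j(x)=Ju_j(x)\in E_j^*,\qquad v_j(x)=\max\{r_j,\|x_j\|\}\,u_j(x),$$

$$u(x)=n^{-1/p}\sum_{j=1}^nu_j(x),\qquad b(x)=n^{-1/q}\sum_{j=1}^nb_j(x).$$

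Since $v_j(x)=x_j$ when $\|x_j\|\ge r_j$, we have

$$\|v_j(x)-x_j\|\le2r_j,\qquad\|v_j(x)\|=\max\{r_j,\|x_j\|\},\qquad Jv_j(x)=b_j(x). \tag{9}$$

Given a length $d\ge0$, call the index $j$ *coarse* if $r_j\ge Kd$, and *fine* if $r_j\le d/K$. Consecutive radii have ratio $K^2$, so at most one index is neither coarse nor fine.

At length $d$, a coarse block of $b$ is almost constant, and a fine block behaves like the derivative of a norm. The remaining block, where the retraction is visible, has weight only $n^{-1/q}$.

**Lemma 3.1** The map $b$ is continuous, and it is Lipschitz if $p=2$. For all $x$,

$$\|u(x)\|=\|b(x)\|=\langle b(x),u(x)\rangle=1 .$$

If $\|x\|\ge r$, then $\langle Jx,u(x)\rangle\ge0$.

**Proof.** Only the last claim needs an argument. By (6), $\langle Jx,u(x)\rangle$ is a positive multiple of

$$\sum_{j:\,x_j\neq0}\|x_j\|^{p-1}\langle Jx_j,u_j(x)\rangle .$$

A term with $\|x_j\|\ge r_j$ equals $\|x_j\|^{p-1}$, and every other term is at least $-r_1^{p-1}$. Some block has $\|x_j\|\ge rn^{-1/p}\ge r_1$. The sum is therefore nonnegative by the choice of $r_1$. ∎

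For $z\in E$ define

$$W_j^z(x)=\big(v_j(z)+x_j-z_j,\ \kappa(x-z)\big)\in E_j\oplus_pE,\qquad\varphi_z(x)=2n^{-1/q}\sum_{j=1}^n\|W_j^z(x)\|. \tag{10}$$

The second component couples the blocks. Moving away from $z$ in any direction smooths the norm in all fine blocks at once.

**Lemma 3.2** The function $\varphi_z$ is convex and continuously Fréchet differentiable. Moreover,

$$\varphi_z'(z)=2b(z),\qquad\|\varphi_z'(x)-b(x)\|\le1+9\theta,\quad\forall x\in E.$$

**Proof.** The map $W_j^z$ is affine and never vanishes: its second component is nonzero for $x\ne z$, and $W_j^z(z)=(v_j(z),0)$. This gives convexity and continuous differentiability.

Fix $x$ and write $JW_j^z(x)=(a_j,c_j)$, where $a_j\in E_j^*$ and $c_j\in E^*$ have norm at most 1. Then

$$\varphi_z'(x)=2n^{-1/q}\sum_j(a_j+\kappa c_j).$$

At $x=z$ we have $a_j=b_j(z)$ and $c_j=0$, so $\varphi_z'(z)=2b(z)$. For general $x$, classify the indices using $d=\|x-z\|$.

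*Let $j$ be coarse.* By (8) and (9),

$$\|W_j^z(x)-W_j^z(z)\|\le2d\le\frac{2r_j}{K}\le t\|W_j^z(z)\|,\qquad\|u_j(x)-u_j(z)\|\le\frac LK\le t.$$

Two applications of (7) give $\|a_j-b_j(z)\|\le\theta$ and $\|b_j(z)-b_j(x)\|\le\theta$. Hence $\|a_j-b_j(x)\|\le2\theta$.

*Let $j$ be fine.* Put $W=(v_j(x),\kappa(x-z))$. By (8) and (9),

$$\|W_j^z(x)-W\|\le4r_j\le\frac{4d}{K}\le t\kappa d\le t\|W\|.$$

By (6), the first component of $JW$ is $\lambda b_j(x)$ for some $\lambda\in[0,1]$. Hence $\|a_j-\lambda b_j(x)\|\le\theta$.

Since $|2\lambda-1|\le1$ on $[0,1]$, both cases give $\|2a_j-b_j(x)\|\le1+4\theta$. For the one possible remaining index this norm is at most 3. As $E^*$ is the $\ell_q$-sum of the spaces $E_j^*$,

$$\begin{aligned}\|\varphi_z'(x)-b(x)\|&\le n^{-1/q}\Big(\sum_j\|2a_j-b_j(x)\|^q\Big)^{1/q}+2\kappa n^{1/p}\\&\le1+4\theta+3n^{-1/q}+2\theta\le1+9\theta .\end{aligned}$$

∎

Lemma 3.2 is enough for methods that return one point. For several points we also need an approximate form of cyclic monotonicity.

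**Lemma 3.3** Let $z^1,\dots,z^s\in E$ with $s\le m$. Put $z^{s+1}=z^1$ and $d=\sum_{k=1}^s\|z^{k+1}-z^k\|$. Then

$$\sum_{k=1}^s\big[\varphi_{z^k}(z^{k+1})-\varphi_{z^k}(z^k)\big]\le10\,\theta d. \tag{11}$$

**Proof.** Put $\Delta^k=z^{k+1}-z^k$ and

$$I_j=\sum_{k=1}^s\big[\|v_j(z^k)+\Delta_j^k\|-\|v_j(z^k)\|\big].$$

By (10) and the triangle inequality, the left side of (11) is at most $2n^{-1/q}\big(\sum_jI_j+n\kappa d\big)$. Classify the indices using $d$.

*Let $j$ be coarse.* Then $\|\Delta_j^k\|\le t\|v_j(z^k)\|$ and $\|u_j(z^k)-u_j(z^1)\|\le t$. By (7), the functional $J(v_j(z^k)+\Delta_j^k)$ is within $2\theta$ of $b_j(z^1)$. The convexity of the norm and the identity $\sum_k\Delta_j^k=0$ give

$$I_j\le\sum_k\big\langle J(v_j(z^k)+\Delta_j^k),\Delta_j^k\big\rangle\le2\theta\sum_k\|\Delta_j^k\|.$$

*Let $j$ be fine.* By (9), the $k$-th term of $I_j$ is at most $\|z_j^{k+1}\|-\|z_j^k\|+2r_j$. The norms cancel around the cycle, so

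$$I_j\le2mr_j\le2md/K\le\kappa d .$$

For the one possible remaining index, $I_j\le d$.

Hölder's inequality gives $\sum_j\|\Delta_j^k\|\le n^{1/q}\|\Delta^k\|$. The left side of (11) is therefore at most

$$2n^{-1/q}\big(2\theta n^{1/q}+2n\kappa+1\big)d\le(4\theta+4\theta+2\theta)d .$$

∎

**Proposition 3.2** For every nonempty set $Z\subset E$ with at most $m$ points there is a convex, continuously Fréchet differentiable function $\varphi:E\to\mathbb R$ such that

$$\|\varphi'(x)-b(x)\|\le1+\gamma,\ \ \forall x\in E,\qquad\|\varphi'(z)-2b(z)\|\le\gamma,\ \ \forall z\in Z. \tag{12}$$

**Proof.** Let $z^1,\dots,z^s$ be the distinct points of $Z$. Put

$$\omega(x)=11\theta\sum_i\|x-z^i\|,\qquad\pi_k=11\theta\sum_{i\ne k}J(z^k-z^i).$$

Then $\|\pi_k\|\le11(m-1)\theta$. Also, $\pi_k$ is the derivative at $z^k$ of the convex function $\omega-11\theta\|\cdot-z^k\|$. Hence

$$\langle\pi_k,z^i-z^k\rangle\le\omega(z^i)-\omega(z^k)-11\theta\|z^i-z^k\|. \tag{13}$$

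Define the convex functions

$$\psi_k(x)=\varphi_{z^k}(x)-\varphi_{z^k}(z^k)+\langle\pi_k,x-z^k\rangle .$$

We shift them by constants so that the $i$-th is strictly largest at $z^i$. The constants are chosen as in Rockafellar's construction of a potential [12].

In the complete directed graph on $\{1,\dots,s\}$, give the edge from $k$ to $i\neq k$ the weight $\psi_k(z^i)+\theta\|z^i-z^k\|$. By (11) and (13), every simple cycle has nonpositive weight. So there is a largest weight $\tau_i$ among all walks ending at $i$, including the empty walk. Extending a walk by one edge shows that, for $k\ne i$,

$$\tau_i+\psi_i(z^i)=\tau_i\ge\tau_k+\psi_k(z^i)+\theta\|z^i-z^k\|>\tau_k+\psi_k(z^i). \tag{14}$$

For $\beta>0$ let

$$\varphi=\beta^{-1}\log\sum_k\exp\big(\beta(\tau_k+\psi_k)\big).$$

This function is convex and continuously differentiable. Its derivative at $x$ is a convex combination of the functionals $\varphi_{z^k}'(x)+\pi_k$. By Lemma 3.2,

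$$\|\varphi'(x)-b(x)\|\le1+9\theta+11(m-1)\theta\le1+\gamma .$$

By (14), $\varphi'(z^i)\to2b(z^i)+\pi_i$ as $\beta\to\infty$. Since $\|\pi_i\|<\gamma$, the second part of (12) holds for large $\beta$. ∎

### 3.2. Optimality of the Factor Two

We return to (1) and consider the following conditions.

**(H1)** The norm of $X$ is Fréchet differentiable away from zero. For some $1<p<\infty$ there is a norm-one projection $P$ of $X$ onto a subspace $E$ isometric to $\ell_p$.

**(H2)** The set $D$ has an interior point $x_0$ such that $0<g_0:=g(\|x_0\|)\le g(\|x\|)$ for all $x\in D$.

**Remark 3.1** Condition (H1) holds in every infinite-dimensional Hilbert space. For $1<p<\infty$ it holds in every infinite-dimensional $L_p(\mu)$. It also holds in $W^{k,p}(\Omega)$ and $W_0^{k,p}(\Omega)$, for nonempty open $\Omega$, with the norm $(\sum_{|\nu|\le k}\|\partial^\nu x\|_p^p)^{1/p}$.

Indeed, each of these spaces is isometric to a closed subspace of an $L_p$ space that contains a sequence of disjointly supported unit vectors $e_i$. One takes $Px=\sum_i\langle Ue_i,x\rangle e_i$.

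Condition (H2) holds if $g\equiv1$ and $D$ has an interior point. It also holds if $g(t)=Mt+N$ with $N>0$ and $0$ is interior to $D$.

**Theorem 3.1** Assume (H1) and (H2). Let $\alpha\ge0$, $h>0$, $\delta\ge0$, $\eta\in(0,1)$ and an integer $m\ge1$ be given. There are admissible data $(A_h,y_\delta)$, with $A_h$ norm continuous, that have the following properties.

1) For every $z\in D$ there is a compatible pair $(A,y_0)$ with

$$\operatorname{res}(z;A,y_0)\ge(2-\eta)\,h\,g(\|z\|)+\delta .$$

2) For every nonempty $Z\subset D$ with at most $m$ points there is a compatible pair $(A,y_\delta)$ with

$$\operatorname{res}(z;A,y_\delta)\ge(2-\eta)\,h\,g(\|z\|),\quad\forall z\in Z.$$

In both cases $A$ is the derivative of a convex $C^1$ function on $X$, and the exact unregularized inequality has a solution. If $X$ is a Hilbert space, $A_h$ can be taken Lipschitz.

**Proof.** *Choice of the data.* Choose $\gamma\in(0,1)$ so small that

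$$\frac1{1+\gamma}\Big(\frac{2-\gamma}{1+\gamma}-\gamma\Big)\ge2-\eta. \tag{15}$$

By (H1), $U$ is norm continuous. So we can choose $r>0$ such that $\|x-x_0\|\le5r$ implies

$$x\in D,\qquad\alpha\|Ux-Ux_0\|\le\gamma hg_0,\qquad g(\|x\|)\le(1+\gamma)g_0. \tag{16}$$

Since $g$ grows at most linearly, we can then choose $\Lambda>0$ such that

$$\frac\Lambda8\|x-x_0\|-2hg_0-\delta\ge2hg(\|x\|)+\delta\quad\text{whenever }\|x-x_0\|\ge4r. \tag{17}$$

Define a convex $C^1$ function on $X$ by

$$\Psi(\xi)=\tfrac12(\|P\xi\|-r)_+^2+\tfrac12(\|\xi-P\xi\|-r)_+^2 .$$

One of the two norms here is at least $\|\xi\|/2$. Therefore

$$\langle\Psi'(\xi),\xi\rangle\ge\Big(\frac{\|\xi\|}2-r\Big)\frac{\|\xi\|}2\ge\frac{\|\xi\|^2}8\quad\text{for }\|\xi\|\ge4r. \tag{18}$$

Let $u$ and $b$ be the maps of Subsection 3.1 for these $m,\gamma,r$. Regard $P$ as a map from $X$ to $E$, and put $\sigma=hg_0/(1+\gamma)$. The data are

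$$A_hx=\Lambda\Psi'(x-x_0)+\sigma P^*b\big(P(x-x_0)\big),\qquad y_\delta=\alpha Ux_0 .$$

The operator $A_h$ is norm continuous. In a Hilbert space it is Lipschitz, because $\Psi'$ and $b$ are.

*Choice of the exact pair.* We prove both assertions together. For the first, put

$$Z=\{z\},\qquad\delta'=\delta,\qquad y_0=y_\delta-\delta P^*b\big(P(z-x_0)\big).$$

For the second, put $\delta'=0$ and $y_0=y_\delta$. Apply Proposition 3.2 to the set $P(Z-x_0)$, and define

$$Ax=\Lambda\Psi'(x-x_0)+\sigma P^*\varphi'\big(P(x-x_0)\big).$$

This is the derivative of a convex $C^1$ function $\Phi$. By (12) and (H2),

$$\|Ax-A_hx\|\le\sigma(1+\gamma)=hg_0\le hg(\|x\|),\quad\forall x\in D.$$

So $(A,y_0)$ is compatible with the data. Since $\varphi$ is Lipschitz and $\Psi$ grows quadratically, $\Phi-y_0$ is coercive. It attains its minimum on $D$, and a minimizer solves (1) with $\alpha=0$.

Now let $z\in Z$ and $\xi=z-x_0$, and put

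$$F=Az+\alpha Uz-y_0=\Lambda\Psi'(\xi)+\sigma P^*\varphi'(P\xi)+\alpha(Uz-Ux_0)+(y_\delta-y_0).$$

*The case $\|\xi\|\le4r$.* Let $w=u(P\xi)$, a unit vector of $E$. By (16), $z-rw\in D$, so the residual is at least $\langle F,w\rangle$.

Since $Pw=w$, the second term of $\Psi$ has derivative zero in the direction $w$. The first term has derivative zero if $\|P\xi\|\le r$. Otherwise its derivative in this direction is

$$(\|P\xi\|-r)\,\langle J(P\xi),u(P\xi)\rangle,$$

which is nonnegative by Lemma 3.1.

Next, (12) gives $\langle\varphi'(P\xi),w\rangle\ge2-\gamma$. We also have $\langle y_\delta-y_0,w\rangle=\delta'$. Using (16) and then (15), we obtain

$$\operatorname{res}(z;A,y_0)\ge\Big(\frac{2-\gamma}{1+\gamma}-\gamma\Big)hg_0+\delta'\ge(2-\eta)\,h\,g(\|z\|)+\delta'.$$

*The case $\|\xi\|>4r$.* Testing with $x=x_0$ shows that the residual is at least $\langle F,\xi\rangle/\|\xi\|$. We have $\langle Uz-Ux_0,\xi\rangle\ge0$ and

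$$\sigma\|\varphi'(P\xi)\|\le\sigma(2+\gamma)\le2hg_0 .$$

By (18) and (17),

$$\operatorname{res}(z;A,y_0)\ge\frac\Lambda8\|\xi\|-2hg_0-\delta\ge2hg(\|z\|)+\delta. \tag{19}$$

The two cases prove both assertions. ∎

Let $c_*$ be the infimum of the numbers $c$ for which some method guarantees

$$\operatorname{res}(z;A,y_0)\le c\,h\,g(\|z\|)+\delta$$

for all admissible data and all compatible pairs.

**Corollary 3.1** Assume (H2) and $h>0$.

1) If (H1) holds and $\alpha>0$, then $c_*=2$. This value is attained by (3) and by (4) with $\varepsilon=h$.

2) If $0<\dim X<\infty$ and $\alpha>Mh$, then $c_*=1$, and this value is attained.

**Proof.** The first assertion follows from Proposition 2.1 and Theorem 3.1. For the second, Theorem 2.1 gives a method with $c=1$, so it remains to show that $c_*\ge1$.

The norm of $X$ is Fréchet differentiable away from zero, because $X^*$ is strictly convex and finite-dimensional. Fix $\gamma\in(0,1)$. Choose $r,\Lambda,\Psi$ as in the proof of Theorem 3.1, with $P=I$, and take

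$$A_hx=\Lambda\Psi'(x-x_0),\qquad y_\delta=\alpha Ux_0 .$$

Given $z\in D$, choose a unit vector $w$ with $\langle A_hz+\alpha Uz-y_\delta,w\rangle\ge0$. The pair

$$A=A_h+hg_0Uw,\qquad y_0=y_\delta-\delta Uw$$

is compatible. If $\|z-x_0\|\le4r$, testing with $z-rw$ gives

$$\operatorname{res}(z;A,y_0)\ge hg_0+\delta\ge\frac{hg(\|z\|)}{1+\gamma}+\delta .$$

Otherwise (19) holds as before. Thus $c_*\ge1/(1+\gamma)$ for every $\gamma\in(0,1)$. ∎

**Remark 3.2**

1) The lower bound also applies to the class of inequalities with a convex term $f$ studied in [1, Section 3], since that class includes $f\equiv0$.

2) The data in Theorem 3.1 depend on $m$ and $\eta$. Theorem 2.3 shows that, for continuous data, the dependence on $m$ cannot in general be removed.

3) The construction uses the $\ell_p$ structure in (H1) and the interior point in (H2). We do not determine $c_*$ for arbitrary infinite-dimensional reflexive spaces, or for arbitrary noncompact sets with empty interior.

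## References

[1] Kinh, N.V. (2023) Regularization Methods to Approximate Solutions of Variational Inequalities. *Open Journal of Optimization*, **12**, 34-60.

[2] Liskovets, O.A. (1983) Solution of the First Kind Operator Equations with Non-Monotone Perturbations. (In Russian; cited after [1], references 17 and 18.)

[3] Alber, Y. and Ryazantseva, I. (2006) Nonlinear Ill-Posed Problems of Monotone Type. Springer, Dordrecht.

[4] Browder, F.E. (1965) Nonlinear Monotone Operators and Convex Sets in Banach Spaces. *Bulletin of the American Mathematical Society*, **71**, 780-785.

[5] Browder, F.E. (1966) Existence and Approximation of Solutions of Nonlinear Variational Inequalities. *Proceedings of the National Academy of Sciences of the USA*, **56**, 1080-1086.

[6] Micchelli, C.A. and Rivlin, T.J. (1977) A Survey of Optimal Recovery. In: *Optimal Estimation in Approximation Theory*, Plenum, New York, 1-54.

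[7] Plaskota, L. (1996) Noisy Information and Computational Complexity. Cambridge University Press, Cambridge.

[8] Censor, Y. and Shehu, Y. (2026) Minimax Round Complexity of Delayed First-Order Methods for Monotone Variational Inequalities. arXiv:2612.09460.

[9] Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H. and Lin, Z. (2026) Matching Higher-Order Oracle Complexity for Smooth Monotone Variational Inequalities. arXiv:2609.13462.

[10] Nowak, B. (1979) On the Lipschitzian Retraction of the Unit Ball in Infinite-Dimensional Banach Spaces onto Its Boundary. *Bulletin de l'Académie Polonaise des Sciences*, **27**, 861-864.

[11] Benyamini, Y. and Sternfeld, Y. (1983) Spheres in Infinite-Dimensional Normed Spaces Are Lipschitz Contractible. *Proceedings of the American Mathematical Society*, **88**, 439-445.

[12] Rockafellar, R.T. (1966) Characterization of the Subdifferentials of Convex Functions. *Pacific Journal of Mathematics*, **17**, 497-510.

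[13] Minty, G.J. (1962) Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, **29**, 341-346.

[14] Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929) Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, **14**, 132-137.

[15] Dugundji, J. and Granas, A. (1978) KKM Maps and Variational Inequalities. *Annali della Scuola Normale Superiore di Pisa*, **5**, 679-682.
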